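# A Short Proof of Subadditivity for the Distributionally Robust Chance Constrained Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosal and Wiesemann (2020) showed that the distributionally robust chance constrained capacitated vehicle routing problem (CVRP) has an exact two-index vehicle flow formulation over moment ambiguity sets. The crux is the subadditivity of the worst-case value-at-risk, which they derive from two layers of duality. We prove it with one application of Jensen's inequality: the demand scenarios that exceed a threshold are replaced by their mean, and the resulting atom bounds the value-at-risk of all customer sets at once. The proof needs no Slater condition. It covers every nonempty ambiguity set specified by a compact convex support in the nonnegative orthant, a mean, and upper bounds on the expectations of arbitrarily many real-valued convex functions. For these sets, the same step identifies the problem with a robust CVRP over an explicit convex uncertainty set.

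**Keywords:** vehicle routing, chance constraints, moment ambiguity sets, value-at-risk.

## 1 Introduction

In the capacitated vehicle routing problem (CVRP), a fleet based at a depot has to visit a set of customers at minimum cost without overloading any vehicle (Dantzig and Ramser, 1959). A standard way to enforce the capacities in exact algorithms is through rounded capacity inequalities (RCIs), which require sufficiently many vehicles to enter every set of customers (Laporte et al., 1985).

When demands are uncertain, the robust CVRP protects each route against all demands in an uncertainty set (Gounaris et al., 2013), whereas the chance constrained CVRP tolerates overloads of small probability (Dinh et al., 2018). The distributionally robust chance constrained CVRP imposes this probability bound for every distribution in an ambiguity set. The central result of Ghosal and Wiesemann (2020), henceforth GW, is that RCIs based on the worst-case value-at-risk describe this problem exactly for moment ambiguity sets. Their Theorem 1 reduces the claim to a subadditivity property by a short combinatorial argument, and their Theorem 2 establishes that property. Ghosal et al. (2024) extend the framework to other decision criteria.

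The difficulty lies in Theorem 2, since the value-at-risk under a fixed distribution need not be subadditive. GW dualize a moment problem and then dualize two semi-infinite constraints by means of conjugate functions. They distinguish three cases to handle the possible absence of a Slater point, rescale the multipliers, and treat a boundary threshold by a semicontinuity argument.

The shortest alternative that we know of passes through the conditional value-at-risk. Zymler et al. (2013) showed that its worst case agrees with that of the value-at-risk for linear losses with known first and second moments. Cai et al. (2025) and Pesenti et al. (2025) obtain such identities for general distortion risk measures. The latter paper, which is the closest to ours in method, derives them from the closedness of the ambiguity set under averaging over quantile intervals. Applied to GW's theorem, this route has three parts. One verifies closedness for tail events of prescribed probability, which may require splitting atoms. One then equates the two worst-case risk measures, which involves a limit because the value-at-risk is a lower quantile. Finally, one invokes the subadditivity of the conditional value-at-risk, a theorem in its own right (Embrechts and Wang, 2015).

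We keep the averaging and dispense with the rest. We average the demand vector over the event that it exceeds a threshold, whatever the probability of that event may be. If this probability exceeds the risk tolerance, the resulting atom is too heavy for the value-at-risk to ignore *in any direction*. Subadditivity then follows by evaluating linear functions at a single point.

The averaging step is not ours. It is a fusion in the sense of Elton and Hill (1992), it underlies the results of Pesenti et al. (2025), and Han et al. (2015, Lemma 3.1) use it to merge atoms in moment problems. What we add is the observation that the heavy atom proves subadditivity directly, without a dual problem or a second risk measure.

Our contributions are as follows.

1. We prove GW's Theorem 2 from Jensen's inequality alone. The proof allows any compact convex support in the nonnegative orthant and infinitely many convex dispersion bounds, and it replaces their Slater conditions by nonemptiness of the ambiguity set.

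2. For the same ambiguity sets, we express the worst-case value-at-risk as the support function of an explicit compact convex set. This yields short proofs of GW's Propositions 1–4 and Theorems 3, 5 and 7.

Section 2 states the problem, and Section 3 presents the main results. Sections 4 and 5 specialize them to marginalized and generic moment information, and Section 6 concludes. All proofs are in the appendix, and none relies on a result of GW. We cite their results by the numbering of the manuscript dated April 12, 2019.

**Notation.** For $q\in\mathbb R^n$ and $S\subseteq\{1,\dots,n\}$, we write $q(S)=\sum_{i\in S}q_i=\mathbf 1_S^\top q$. The $i$-th unit vector is $e_i$, and $\delta_a$ is the unit point mass at $a$. Inequalities, minima, maxima and positive parts $[\cdot]_+$ of vectors are taken componentwise.

## 2 Vehicle Routing with Ambiguous Demands

Consider the complete loopless directed graph on $V=\{0,\dots,n\}$, with depot $0$, customers $V_C=\{1,\dots,n\}$ and arc costs $c(i,j)\ge 0$. There are $m$ vehicles of capacity $Q>0$. A *route set* $\mathbf R=(R_1,\dots,R_m)$ partitions $V_C$ into $m$ nonempty ordered lists. Vehicle $k$ leaves the depot, visits the customers of $R_k$ in order, and returns. The total cost of the traversed arcs is $c(\mathbf R)$.

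The demands form a random vector $\tilde q$. Its distribution belongs to a nonempty *ambiguity set* $\mathcal P$ of distributions on $\mathbb R^n_+$. For a risk tolerance $\epsilon\in(0,1)$, we study the problem

$$
\begin{array}{ll}
\text{minimize} & c(\mathbf R)\\
\text{subject to} & \mathbb P[\tilde q(R_k)\le Q]\ge 1-\epsilon\qquad\forall\,\mathbb P\in\mathcal P,\ \forall\, k=1,\dots,m\\
& \mathbf R\text{ is a route set.}
\end{array}
\tag{RVRP}
$$

The value-at-risk of a random variable $\tilde X$ and the worst-case value-at-risk in a direction $\lambda\in\mathbb R^n$ are

$$
\mathbb P\text{-VaR}_{1-\epsilon}[\tilde X]=\inf\{t:\mathbb P[\tilde X\le t]\ge 1-\epsilon\},
\qquad
W(\lambda)=\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-VaR}_{1-\epsilon}[\lambda^\top\tilde q].
$$

Distribution functions are right-continuous, so the infimum is attained. Hence $\mathbb P\text{-VaR}_{1-\epsilon}[\tilde X]>\tau$ if and only if $\mathbb P[\tilde X>\tau]>\epsilon$, and therefore

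$$
W(\lambda)>\tau\quad\Longleftrightarrow\quad \mathbb P[\lambda^\top\tilde q>\tau]>\epsilon\ \text{ for some }\mathbb P\in\mathcal P. \tag{1}
$$

In particular, the chance constraint for route $R_k$ says that $W(\mathbf 1_{R_k})\le Q$.

## 3 Two-Index Formulation and Subadditivity

Following GW, define the *demand estimator* by $d_{\mathcal P}(\emptyset)=0$ and

$$
d_{\mathcal P}(S)=\max\big\{\lceil W(\mathbf 1_S)/Q\rceil,\ 1\big\}\qquad\text{for }\emptyset\ne S\subseteq V_C. \tag{2}
$$

The two-index vehicle flow formulation has one binary variable $x_{ij}$ for each arc:

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{i\ne j}c(i,j)\,x_{ij}\\
\text{subject to} & \displaystyle\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=\begin{cases}m&\text{if }i=0,\\ 1&\text{otherwise}\end{cases} & \forall\, i\in V\\
& \displaystyle\sum_{i\in V\setminus S}\ \sum_{j\in S}x_{ij}\ge d_{\mathcal P}(S) & \forall\,\emptyset\ne S\subseteq V_C\\
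& x_{ij}\in\{0,1\} & \forall\, i\ne j.
\end{array}
\tag{2VF}
$$

The inequalities are the RCIs. They describe (RVRP) exactly under the following condition.

**(S) Subadditivity.** $d_{\mathcal P}(S\cup T)\le d_{\mathcal P}(S)+d_{\mathcal P}(T)$ for all $S,T\subseteq V_C$.

**Theorem 1** (GW, Theorem 1). *Let $\mathcal P$ be a nonempty set of distributions on $\mathbb R^n_+$ for which (S) holds. Mapping a route set to the incidence vector of its arcs gives a cost-preserving bijection between the feasible solutions of (RVRP), up to the order of the routes, and those of (2VF).*

Condition (S) can fail, as the following example of GW shows.

**Example 1.** Let $n=2$, $Q=1$ and $\epsilon=0.1$. Let $\mathcal P$ contain all distributions under which each demand equals $1$ with probability $0.925$ and $2$ with probability $0.075$. Then $d_{\mathcal P}(\{1\})=d_{\mathcal P}(\{2\})=1$. However, $\mathcal P$ contains
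$$\mathbb P^\star=0.85\,\delta_{(1,1)}+0.075\,\delta_{(2,1)}+0.075\,\delta_{(1,2)},$$
under which the total demand is $3$ with probability $0.15$. Thus $d_{\mathcal P}(\{1,2\})\ge3$.

From now on, a *moment ambiguity set* is a nonempty set of the form

$$
\mathcal P=\big\{\mathbb P:\ \mathbb P[\tilde q\in\mathcal Q]=1,\ \ \mathbb E_{\mathbb P}[\tilde q]=\mu,\ \ \mathbb E_{\mathbb P}[\varphi_j(\tilde q)]\le\sigma_j\ \ \forall j\in J\big\}, \tag{3}
$$

where $\mathcal Q\subseteq\mathbb R^n_+$ is compact and convex, $J$ is any index set, and each $\varphi_j:\mathbb R^n\to\mathbb R$ is convex. Since $\mathcal Q$ is compact, all these expectations exist and $W$ is finite. GW assume that $\mathcal Q$ is a box, $J$ is finite, $\mu\in\operatorname{int}\mathcal Q$ and $\varphi_j(\mu)<\sigma_j$ for all $j$. Their sets contain $\delta_\mu$ and are thus special cases of (3).

**Theorem 2** (cf. GW, Theorem 2). *Every moment ambiguity set (3) satisfies*

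$$
W(\lambda)\le W(\lambda')+W(\lambda'')\qquad\text{for all }\lambda,\lambda',\lambda''\in\mathbb R^n\text{ with }\lambda\le\lambda'+\lambda'', \tag{4}
$$

*and its demand estimator satisfies (S).*

Since $W$ is positively homogeneous, (4) also gives the convexity of $W$, which is what GW establish in their proof. Theorems 1 and 2 together show that (2VF) is an exact formulation of (RVRP) for every moment ambiguity set.

The idea of the proof is already visible in the example.

**Example 1 (cont'd).** Under $\mathbb P^\star$, the total demand exceeds $2$ in two scenarios, each of which is too rare to affect the value-at-risk of a single customer. Replacing them by their mean gives $0.85\,\delta_{(1,1)}+0.15\,\delta_{(1.5,\,1.5)}$. The new atom has mass above $\epsilon$, so each customer now has a value-at-risk of $1.5$, and these values add up to the total of $3$. The new distribution does not have the prescribed marginals, so it is not in $\mathcal P$. It does belong to every moment ambiguity set that contains $\mathbb P^\star$.

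The same idea determines $W$ completely. Put $\kappa=(1-\epsilon)/\epsilon$, and let $\mathcal Z$ be the set of all $z$ for which $\epsilon\,\delta_{\mu+z}+(1-\epsilon)\,\delta_{\mu-z/\kappa}$ belongs to $\mathcal P$. This distribution always has mean $\mu$, so

$$
\mathcal Z=\left\{z\in\mathbb R^n:\ \begin{array}{l}\mu+z\in\mathcal Q,\quad \mu-z/\kappa\in\mathcal Q,\\ \epsilon\,\varphi_j(\mu+z)+(1-\epsilon)\,\varphi_j(\mu-z/\kappa)\le\sigma_j\ \ \forall j\in J\end{array}\right\}. \tag{5}
$$

**Theorem 3.** *For every moment ambiguity set (3), the set $\mathcal Z$ is compact and convex, it contains $0$, and*

$$
W(\lambda)=\max_{z\in\mathcal Z}\ \lambda^\top(\mu+z)\qquad\forall\,\lambda\in\mathbb R^n.
$$

*Moreover, for each $\lambda$ there is a sequence of distributions in $\mathcal P$, each supported on at most two points, under which the value-at-risk of $\lambda^\top\tilde q$ converges to $W(\lambda)$.*

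Thus (RVRP) is precisely the robust CVRP with uncertainty set $\mu+\mathcal Z$. The last assertion contains GW's Proposition 1. For a known mean and covariance matrix and unrestricted support, a representation of this kind, with an ellipsoid in place of $\mathcal Z$, is due to El Ghaoui et al. (2003).

## 4 Marginalized Moment Information

In this section and the next, $\mathcal Q=[\underline q,\overline q]$ is a box. The support conditions in (5) then read $z^\ell\le z\le z^u$, where

$$
z^\ell=\max\{\underline q-\mu,\ -\kappa(\overline q-\mu)\}\le0,\qquad z^u=\min\{\overline q-\mu,\ \kappa(\mu-\underline q)\}\ge0. \tag{6}
$$

If every dispersion bound concerns a single customer, $\mathcal Z$ is itself a box. This gives GW's Theorem 3 and Propositions 2–4.

**Corollary 1.** *Let $\mathcal P$ be a moment ambiguity set with box support in which each $\varphi_j$ depends on a single demand. Then $W(\mathbf 1_S)=\sum_{i\in S}W(e_i)$ for all $S\subseteq V_C$, so (RVRP) is the deterministic CVRP with demands $W(e_i)$. If the dispersion bounds on customer $i$ are exactly those in one row of the following table, then $W(e_i)=\mu_i+\min\{z^u_i,r_i\}$.*

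| Dispersion bounds | $r_i$ |
|---|---|
| $\mathbb E\,\lvert\tilde q_i-\mu_i\rvert\le\sigma_i$ | $\sigma_i/(2\epsilon)$ |
| $\mathbb E\,(\tilde q_i-\mu_i)^2\le\sigma_i$ | $\sqrt{\kappa\sigma_i}$ |
| $\mathbb E\,[\tilde q_i-\mu_i]_+^2\le\sigma_i^+$ and $\mathbb E\,[\mu_i-\tilde q_i]_+^2\le\sigma_i^-$ | $\min\big\{\sqrt{\sigma_i^+/\epsilon},\ \sqrt{(1-\epsilon)\sigma_i^-}/\epsilon\big\}$ |

## 5 Generic Moment Information

Dispersion bounds that couple several customers can be substituted into (5) in the same way. The next two results recover GW's Theorems 5 and 7.

**Corollary 2.** *Let $\mathcal P$ be a moment ambiguity set with box support whose dispersion bounds are $\mathbb E\sum_{i\in S_j}|\tilde q_i-\mu_i|\le\nu_j$ for customer sets $S_1,\dots,S_p$. Then, for all $S\subseteq V_C$,*

$$
\begin{aligned}
W(\mathbf 1_S)-\mu(S)&=\max\big\{z(S):\ 0\le z\le z^u,\ \ 2\epsilon\,z(S_j)\le\nu_j\ \ \forall j\big\}\\
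&=\min_{\gamma\in\mathbb R^p_+}\ \Big\{(z^u)^\top\Big[\mathbf 1_S-2\sum_{j=1}^p\gamma_j\mathbf 1_{S_j}\Big]_++\frac1\epsilon\,\nu^\top\gamma\Big\}.
\end{aligned}
$$

The covariance bound $\mathbb E[(\tilde q-\mu)(\tilde q-\mu)^\top]\preceq\Sigma$ amounts to the infinitely many convex bounds $\mathbb E\,(y^\top(\tilde q-\mu))^2\le y^\top\Sigma y$, $y\in\mathbb R^n$. It is therefore covered by (3), and Theorems 2 and 3 apply to it directly.

**Corollary 3.** *Let $\mathcal P$ be a moment ambiguity set with box support whose dispersion bounds consist of the covariance bound with $\Sigma\succ0$. Then, for all $S\subseteq V_C$,*

$$
W(\mathbf 1_S)-\mu(S)=\max\big\{z(S):\ z^\ell\le z\le z^u,\ \ z^\top\Sigma^{-1}z\le\kappa\big\}.
$$

## 6 Conclusions

The worst-case value-at-risk is subadditive over moment ambiguity sets because any part of an admissible distribution can be gathered into a single atom. This one fact justifies the two-index formulation and identifies the equivalent robust CVRP.

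The argument also shows its own limits. It relies on the dispersion constraints being upper bounds on convex functions. It does not apply to prescribed marginal distributions or to lower bounds on dispersion, since averaging can violate such constraints.

## Appendix: Proofs

The first proof is a condensed form of GW's argument, included for completeness.

**Proof of Theorem 1.** By (1) and (2), a nonempty customer set $S$ satisfies the chance constraint if and only if $d_{\mathcal P}(S)=1$. Since demands are nonnegative, nonempty subsets of $S$ inherit this property.

Let $\mathbf R$ be feasible in (RVRP). Its incidence vector $x$ satisfies the degree constraints. Suppose that a nonempty set $S\subseteq V_C$ meets exactly $r$ routes. Each of these starts at the depot and hence enters $S$ along an arc of its own. By (S),

$$
\sum_{i\in V\setminus S}\ \sum_{j\in S}x_{ij}\ \ge\ r\ =\sum_{k:\,R_k\cap S\ne\emptyset}d_{\mathcal P}(R_k\cap S)\ \ge\ d_{\mathcal P}(S).
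$$

Thus $x$ is feasible in (2VF).

Conversely, let $x$ be feasible in (2VF). Every customer has exactly one predecessor and one successor. The arcs of $x$ therefore split uniquely into $m$ cycles through the depot and some cycles that avoid it, with each customer on exactly one cycle. No arc enters the customer set of a cycle that avoids the depot, so the RCIs exclude such cycles. Hence $x$ is the incidence vector of a route set $\mathbf R$, which is unique up to the order of its routes. Exactly one arc enters each set $R_k$, so the RCIs give $d_{\mathcal P}(R_k)=1$, and $\mathbf R$ is feasible in (RVRP). Both objectives sum the costs of the same arcs. ∎

The proof of Theorem 2 uses Jensen's inequality in the following form.

**Lemma 1** (Averaging). *Let $\mathcal P$ be a moment ambiguity set, and let $\mathbb P\in\mathcal P$ be the sum of nonnegative measures $M$ and $N$. Suppose that $M$ has total mass $p>0$, and let $a=\frac1p\int q\,M(\mathrm dq)$ be its barycenter. Then $a\in\mathcal Q$ and $p\,\delta_a+N\in\mathcal P$.*

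**Proof of Lemma 1.** The point $a$ is the mean of the distribution $M/p$ on the compact convex set $\mathcal Q$, so $a\in\mathcal Q$. Replacing $M$ by $p\,\delta_a$ preserves the total mass and the mean. It does not increase the expectation of any $\varphi_j$, because $p\,\varphi_j(a)\le\int\varphi_j\,\mathrm dM$ by Jensen's inequality. ∎

**Proof of Theorem 2.** Fix $\tau<W(\lambda)$. By (1), some $\mathbb P\in\mathcal P$ gives the open halfspace $H=\{q:\lambda^\top q>\tau\}$ a probability above $\epsilon$. Apply Lemma 1 with $M$ the restriction of $\mathbb P$ to $H$. This yields a point $a=\mathbb E_{\mathbb P}[\tilde q\mid\tilde q\in H]\ge0$ and a distribution $\mathbb P'\in\mathcal P$ with

$$
\lambda^\top a>\tau\qquad\text{and}\qquad\mathbb P'[\tilde q=a]>\epsilon. \tag{7}
$$

For every $\eta\in\mathbb R^n$ and every $t<\eta^\top a$, the atom at $a$ gives $\mathbb P'[\eta^\top\tilde q\le t]<1-\epsilon$. Hence

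$$
\eta^\top a\ \le\ \mathbb P'\text{-VaR}_{1-\epsilon}[\eta^\top\tilde q]\ \le\ W(\eta)\qquad\forall\,\eta\in\mathbb R^n. \tag{8}
$$

Since $a\ge0$ and $\lambda\le\lambda'+\lambda''$, we obtain

$$
\tau\ <\ \lambda^\top a\ \le\ \lambda'^\top a+\lambda''^\top a\ \le\ W(\lambda')+W(\lambda'').
$$

As $\tau<W(\lambda)$ was arbitrary, (4) follows.

Condition (S) is trivial if $S$ or $T$ is empty. Otherwise, (4) applied to $\mathbf 1_{S\cup T}\le\mathbf 1_S+\mathbf 1_T$ shows that the positive integer $d_{\mathcal P}(S)+d_{\mathcal P}(T)$ is at least $W(\mathbf 1_{S\cup T})/Q$. By (2), $d_{\mathcal P}(S\cup T)$ is the smallest positive integer with this property. ∎

This completes the proof of GW's main result. The remaining proofs concern the explicit formulas.

**Proof of Theorem 3.** Real-valued convex functions on $\mathbb R^n$ are continuous, so (5) defines a closed convex subset of the compact set $\mathcal Q-\mu$. Lemma 1 with $N=0$ gives $\delta_\mu\in\mathcal P$, that is, $0\in\mathcal Z$.

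Let $\tau<W(\lambda)$, and take $a$ and $\mathbb P'$ as in (7). Then $M=\mathbb P'-\epsilon\,\delta_a$ is a nonnegative measure of mass $1-\epsilon$. Let $b$ be its barycenter. By Lemma 1, $\epsilon\,\delta_a+(1-\epsilon)\,\delta_b\in\mathcal P$. The mean constraint forces $b=\mu-(a-\mu)/\kappa$, so $a-\mu\in\mathcal Z$. Since $\lambda^\top a>\tau$, it follows that $W(\lambda)\le\max_{z\in\mathcal Z}\lambda^\top(\mu+z)$.

For the reverse inequality, let $z\in\mathcal Z$ be a maximizer, and put $a=\mu+z$ and $b=\mu-z/\kappa$. We shift a little mass from $b$ to the atom at $a$, as GW do in the proof of their Proposition 1. For $p\in(\epsilon,1)$, Lemma 1 with $M=\epsilon\,\delta_a+(p-\epsilon)\,\delta_b$ and $N=(1-p)\,\delta_b$ gives

$$
\mathbb P_p=p\,\delta_{a_p}+(1-p)\,\delta_b\in\mathcal P,\qquad\text{where }a_p=\frac{\epsilon\,a+(p-\epsilon)\,b}{p}.
$$

The atom at $a_p$ has mass above $\epsilon$, so, as in (8),

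$$
\lambda^\top a_p\ \le\ \mathbb P_p\text{-VaR}_{1-\epsilon}[\lambda^\top\tilde q]\ \le\ W(\lambda).
$$

As $p\downarrow\epsilon$, we have $a_p\to a$. Thus $W(\lambda)=\lambda^\top a$, and the values-at-risk under $\mathbb P_p$ converge to $W(\lambda)$. ∎

The corollaries use the identities

$$
\epsilon+\frac{1-\epsilon}{\kappa}=2\epsilon\qquad\text{and}\qquad\epsilon+\frac{1-\epsilon}{\kappa^2}=\frac1\kappa. \tag{9}
$$

**Proof of Corollary 1.** By (5) and (6), each condition defining $\mathcal Z$ involves only one coordinate. Hence $\mathcal Z$ is a product of compact intervals containing $0$, and the maximum in Theorem 3 separates over the coordinates. This proves additivity.

It remains to find the right endpoint of the $i$-th interval. For $z_i\ge0$, the support condition is $z_i\le z_i^u$. By (9), the dispersion conditions for the first two rows of the table are $2\epsilon z_i\le\sigma_i$ and $z_i^2/\kappa\le\sigma_i$, respectively. For the third row, they are $\epsilon z_i^2\le\sigma_i^+$ and $(1-\epsilon)z_i^2/\kappa^2\le\sigma_i^-$. In each case they are equivalent to $z_i\le r_i$. ∎

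**Proof of Corollary 2.** By (5), (6) and (9), $\mathcal Z$ consists of the $z\in[z^\ell,z^u]$ with $2\epsilon\sum_{i\in S_j}|z_i|\le\nu_j$ for all $j$. Replacing $z$ by $[z]_+$ preserves these conditions and does not decrease $z(S)$. Theorem 3 thus gives the first equality. The second follows from linear programming duality: attach the multiplier $\gamma_j/\epsilon$ to the $j$-th constraint and maximize the Lagrangian over $[0,z^u]$. ∎

**Proof of Corollary 3.** By (9), the dispersion conditions in (5) read $(y^\top z)^2\le\kappa\,y^\top\Sigma y$ for all $y\in\mathbb R^n$. Choosing $y=\Sigma^{-1}z$ shows that they imply $z^\top\Sigma^{-1}z\le\kappa$. The converse follows from the Cauchy–Schwarz inequality $(y^\top z)^2\le(y^\top\Sigma y)(z^\top\Sigma^{-1}z)$. The claim now follows from (6) and Theorem 3. ∎
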